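\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\nn}{\mathbf{n}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Sharp Uniform Rates and Simultaneous Inference for the Spatial Proportional Hazards Model with Differential Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spatial effect in the proportional hazards (PH) model can be estimated on an irregular domain by maximizing a partial likelihood with a Laplacian penalty over a finite element space. The available uniform error bound for this method is never smaller than $(\log n/n)^{1/4}$, and it requires $C^1$ elements, a bounded parameter set and fewer basis functions than observations. We study the unconstrained estimator that is computed in practice, linear elements included, on any bounded Lipschitz domain and with no upper limit on the number of basis functions. For a spatial effect of H\"older smoothness $s$, it attains the rate $(\log n/n)^{s/(2s+2)}$ in the supremum norm, up to the boundary. This rate is minimax, and a data-driven penalty attains it without knowledge of $s$. Under finite follow-up, we also prove that the estimated regression coefficients are efficient, and we construct asymptotically exact simultaneous confidence bands for the spatial effect.
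\end{abstract}

\section{Introduction}\label{sec:intro}

The PH model \citep{cox} separates the risk of an event into a common baseline and a factor that depends on covariates. When subjects carry a location, it is natural to add an unknown function of that location to the log hazard. The estimate of this function is read as a map, on which one looks for places of high or low risk. Such a reading needs control of the error at all locations at once, including those along a coastline or near a corner of the domain.

The theory of nonparametric effects in the PH model is mostly about integrated errors. Rates of this kind are known for penalized partial likelihood \citep{osullivan,du}, for polynomial splines \citep{huang} and for neural networks \citep{zhong}. The last two papers also prove efficiency of the linear coefficients. Pointwise inference for neural network estimators is developed in \citep{ghosal}.

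Uniform results are mainly available for regression. They cover univariate smoothing splines \citep{eggermont}, kernel ridge regression \citep{yang,tuo} and unpenalized M-estimators built on partitions \citep{cattaneo}. Integrated rates for kernel M-estimators are given in \citep{kalogridis}. For least squares with a finite element differential penalty \citep{sangalli}, bias and variance are studied in \citep{arnone}. These results do not cover the partial likelihood, whose terms are coupled through the risk sets.

The closest work is that of Tedesco and Finazzi \citep{tf}, who introduced the method studied here. With $K$ basis functions, mesh size $\eta$ and penalty $\lambda$, their Theorem~2 states a supremum norm error of order
\begin{equation}\label{eq:old}
\max\big\{\sqrt{K\log K/n},\ \eta,\ \sqrt\lambda\big\}
\end{equation}
for a smooth spatial effect with zero normal derivative. It concerns $C^1$ elements restricted to a ball of $H^2$, on a $C^2$ domain, with $K\log K=o(n)$. Their simulations use linear elements. Since $K\asymp\eta^{-2}$, the quantity \eqref{eq:old} is at least of order $(\log n/n)^{1/4}$. In particular its square cannot be $o(n^{-1/2})$, which is a hypothesis of their Theorem~3 on asymptotic normality. They leave inference on the spatial effect open.

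In this work we replace \eqref{eq:old}, for the same spatial effects, by
\begin{equation}\label{eq:new}
\sqrt{\min(K,\lambda^{-1/2})\log n/n}+\eta^2+\sqrt\lambda ,
\end{equation}
and we reduce the last two terms further when more than two derivatives are used. The exponent $1/4$ becomes $3/8$ with linear elements and $3/7$ with Argyris elements, and each exponent is minimax for the smoothness it uses. No constraint is placed on the maximization, the domain may have holes and re-entrant corners, and $K$ may exceed $n$. We then obtain efficiency under conditions that can be met, and simultaneous bands. To our knowledge, these are the first minimax supremum norm rates and the first simultaneous bands for a penalized partial likelihood estimator of a bivariate effect.

The main difficulty is that the likelihood has no quadratic curvature in the supremum norm. A bump of height and width $\ell$ has bounded $H^2$ norm, but it changes the expected log-likelihood only by $O(\ell^4)$. The proof of \eqref{eq:old} in \citep{tf} appeals to such curvature, so we use no result of that paper. We linearize the score equation by a contraction argument, as in \citep{coxos}, in norms that are local in space. The key step is to show that the penalized information has a uniformly bounded inverse in these norms. For this we combine the exponential weights of Combes and Thomas \citep{combes} with the $L^q$ perturbation argument of Meyers \citep{meyers} and Gr\"oger \citep{groger}. This avoids $H^2$ elliptic regularity, which fails at re-entrant corners.

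Section~\ref{sec:model} gives the model and Section~\ref{sec:est} the estimator. The results are in Section~\ref{sec:asym}, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Model}\label{sec:model}

Let $\Omega\subset\R^2$ be a bounded, connected, open set with Lipschitz boundary and outward normal $\nn$. A subject has covariates $\bm X\in\R^b$ and a location $\bm P\in\Omega$, and we put $W=(\bm X,\bm P)$. Given $W=(\bm x,\bm p)$, the event time $T$ has hazard
\[
\lambda_0(t)\exp\{\bm x^\top\bm\beta_0+h_0(\bm p)\},\qquad \int_\Omega h_0=0,
\]
where $\Lambda_0(t)=\int_0^t\lambda_0$ is finite for all $t$. With $C$ the censoring time, $Y=\min(T,C)$ and $\delta=I(T\le C)$, the data are $n\ge2$ independent copies of $(Y,\delta,W)$.

\begin{assumption}\label{as:model}
There are $M\ge1$ and $\tau>0$ such that:
(i) $T$ and $C$ are independent given $W$;
(ii) $\PP(C\ge\tau\mid W)\ge1/M$ and $1/M\le\Lambda_0(\tau)\le M$;
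(iii) $\|\bm X\|$, $\|\bm\beta_0\|$ and $\|h_0\|_\infty$ are at most $M$;
(iv) $\bm P$ has a density on $\Omega$ with values in $[1/M,M]$;
(v) the eigenvalues of $\E[\Var(\bm X\mid\bm P)]$ are at least $1/M$.
\end{assumption}

The estimator does not use the bounds in (iii). Parts (iv) and (v), and the conditioning in (ii), are absent from \citep{tf}, but conditions of this kind are necessary. The effect $h_0$ is not identified on an open set where no event can be observed, and $\bm\beta_0$ is not identified if a covariate is itself an admissible spatial effect. We say that \emph{follow-up is finite} if $C\le\tau$. This can be arranged by censoring the data at $\tau$, and it is used only in Theorems~\ref{th:eff} and~\ref{th:band}.

For $s>0$, let $C^s$ consist of the restrictions to $\Omega$ of functions on $\R^2$ with bounded derivatives up to order $j=\lceil s\rceil-1$, those of order $j$ being H\"older with exponent $s-j\in(0,1]$. Its norm is the infimum of the H\"older norms of the extensions. For $s\le4$, let $C^s_\nn$ be the subspace defined by the natural boundary conditions of the penalty,
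\[
\partial_\nn h=0\ \text{ if } s>1,\qquad \partial_\nn\Delta h=0\ \text{ if } s>3,
\]
almost everywhere on $\partial\Omega$. Finally, $H^2_\nn=\{h\in H^2(\Omega):\partial_\nn h=0\}$.

\section{Estimation via Penalized Likelihood and Finite Elements}\label{sec:est}

\subsection{The Finite Element Space}

Write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$. Let $V$ be spanned by Lipschitz functions $\psi_1,\dots,\psi_K$ on $\Omega$, and let $\eta\in(0,1]$ be the mesh size.

\begin{assumption}\label{as:mesh}
(i) $V$ contains the polynomials of degree at most $k$, where $k\ge1$.
(ii) There are points $\bm\xi_j$ and functions $\psi_j^*$ such that $\psi_j$ and $\psi_j^*$ vanish outside $B_j=\{\bm p\in\Omega:\|\bm p-\bm\xi_j\|\le M\eta\}$, and
\[
|\psi_j|+\eta\|\nabla\psi_j\|+\eta^2|\psi_j^*|\le M,\qquad(\psi_i^*,\psi_j)=I(i=j).
\]
(iii) Any disc of radius $\eta$ contains $\bm\xi_j$ for at most $M$ indices $j$.
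\end{assumption}

This gives $K\asymp\eta^{-2}$. The assumption holds for Lagrange elements of degree $k$ on a quasi-uniform triangulation of a polygon. It also holds for Argyris elements, with $k=5$, once the derivative degrees of freedom are scaled by powers of $\eta$. In both cases $\psi_j^*$ is the polynomial that represents the $j$th degree of freedom on a disc inscribed in an adjacent triangle, in the manner of \citep{scott}. The same construction applies to a curved domain covered by a quasi-uniform triangulation, if each triangle contains a disc of radius comparable to $\eta$ that lies in $\Omega$.

\subsection{Numerical Implementation}

The discrete Laplacian $\Delta_\eta:V\to V$ is defined by $(\Delta_\eta h,v)=-(\nabla h,\nabla v)$ for $v\in V$. For $\lambda\in[0,1]$, the estimator $\hat\theta=(\hat{\bm\beta},\hat h)$ maximizes
\begin{equation}\label{eq:crit}
\frac1n\sum_{i=1}^n\delta_i\Big\{\bm X_i^\top\bm\beta+h(\bm P_i)-\log\frac1n\sum_{j:Y_j\ge Y_i}e^{\bm X_j^\top\bm\beta+h(\bm P_j)}\Big\}-\frac\lambda2\|\Delta_\eta h\|_2^2
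\end{equation}
over all $\bm\beta\in\R^b$ and all $h\in V$ with $\int_\Omega h=0$. If $h$ has coefficient vector $\mathbf c$, then $\|\Delta_\eta h\|_2^2=\mathbf c^\top\mathbf R_1\mathbf R_0^{-1}\mathbf R_1\mathbf c$, with $\mathbf R_0$ and $\mathbf R_1$ the mass and stiffness matrices. Thus \eqref{eq:crit} is the criterion implemented in \citep[Section~3.3]{tf}.

Let $\hat A$ and $\hat H$ be the negative Hessians of \eqref{eq:crit} at $\hat\theta$, with and without the penalty. Given the data, draw a centered Gaussian parameter $\zeta$ with covariance $\hat A^{-1}\hat H\hat A^{-1}$, and let $h_\zeta$ be its spatial component. Let $\hat\sigma^2(\bm p)$ be the conditional variance of $h_\zeta(\bm p)$, and let $\hat z_\alpha$ be the conditional $(1-\alpha)$-quantile of $\sup_\Omega|h_\zeta|/\hat\sigma$. The proposed band is
\begin{equation}\label{eq:band}
\hat h(\bm p)\pm\hat z_\alpha\,\hat\sigma(\bm p)/\sqrt n,\qquad\bm p\in\Omega .
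\end{equation}
It requires no refitting. Calibration by a simulated Gaussian supremum follows \citep{cck14}.

\subsection{Selecting the Penalty}\label{sec:lepski}

We measure errors by $d(\theta,\tilde\theta)=\|\bm\beta-\tilde{\bm\beta}\|+\|h-\tilde h\|_\infty$ and apply Lepski's method \citep{lepski}. Fix a mesh with $\eta\le n^{-1/2}$. Let $\mathcal G$ be the set of integer powers of $2$ in $[n^{-1/2}\log n,\,1/\log n]$. For $\rho\in\mathcal G$, let $\hat\theta_\rho$ be the estimator with $\lambda=\rho^4$. Given a constant $C_0$, put
\[
\hat\rho=\max\Big\{\rho\in\mathcal G:\ d(\hat\theta_\rho,\hat\theta_{\rho'})\le\frac{C_0}{\rho'}\sqrt{\frac{\log n}n}\ \text{ for all }\rho'\in\mathcal G,\ \rho'\le\rho\Big\}.
\]
Values for which \eqref{eq:crit} has no unique maximizer are first removed from $\mathcal G$.

\section{Asymptotic Analysis}\label{sec:asym}

The mesh and the penalty together determine a bandwidth and a noise level,
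\[
\rho=\max(\eta,\lambda^{1/4}),\qquad r_n=\frac1\rho\sqrt{\frac{\log n}n}.
\]
Note that $\rho^{-2}\asymp\min(K,\lambda^{-1/2})$. We consider three smoothness classes, each with its own approximation term $a_n$:
\begin{center}
\begin{tabular}{lll}
(a) & $h_0\in C^s_\nn$, $\|h_0\|_{C^s}\le M$, $0<s\le4$: & $a_n=\rho^s+\rho\eta^k$;\\[2pt]
(b) & $h_0\in C^s$, $\|h_0\|_{C^s}\le M$, $1\le s\le k+1$: & $a_n=\eta^s+\lambda^{1/4}$;\\[2pt]
(c) & $h_0\in H^2_\nn$, $\|h_0\|_{H^2}\le M$, where we put $s=1$: & $a_n=\rho$.
\end{tabular}
\end{center}
Set $\varepsilon_n=r_n+a_n$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $\Omega$, $b$, $M$, $k$ and the exponent $m$ below. If follow-up is not finite, they may also depend on $\lambda_0$ and on the law of $(W,C)$. They never depend on $n$, $\eta$, $\lambda$ or $\theta_0=(\bm\beta_0,h_0)$.

\begin{theorem}[Uniform Error Bound]\label{th:rate}
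Let Assumptions~\ref{as:model}--\ref{as:mesh} and one of (a)--(c) hold. For every $m\ge1$ there are $c_1,C_1>0$ such that, if $\varepsilon_n\le c_1$, then with probability at least $1-n^{-m}$ the criterion \eqref{eq:crit} has a unique maximizer and
\[
\|\hat{\bm\beta}-\bm\beta_0\|+\|\hat h-h_0\|_\infty\le C_1\varepsilon_n .
\]
\end{theorem}

See Appendix~\ref{ap:rate} for the proof. Case (a) with $s=2$ gives \eqref{eq:new}, which is never of larger order than \eqref{eq:old}. Once $\eta\le\lambda^{1/4}$, refining the mesh does not increase the bound. By a union bound, the theorem holds simultaneously over polynomially many pairs $(\eta,\lambda)$ with $\varepsilon_n\le c_1$, and so it applies to any data-driven choice among them.

\begin{theorem}[Optimality and Adaptation]\label{th:opt}
Let Assumptions~\ref{as:model}--\ref{as:mesh} hold, and put $\rho_*=(\log n/n)^{1/(2s+2)}$.

(i) Take $\rho\asymp\rho_*$. In case (a) let also $\eta^k\lesssim\rho^{s-1}$, and in case (b) let $\lambda\le\eta^{4s}$. Then, uniformly over the class,
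\[
d(\hat\theta,\theta_0)=O_P\big\{(\log n/n)^{s/(2s+2)}\big\}.
\]

(ii) If $C_0$ is large enough, $\hat\theta_{\hat\rho}$ attains this rate in case (a) for every $s\in(0,4]$, and in case (c).

(iii) In each of (a)--(c) there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde h}\ \sup_{h_0}\ \PP\big\{\|\tilde h-h_0\|_\infty\ge c(\log n/n)^{s/(2s+2)}\big\}>0 .
\]
The infimum is over all estimators, even those that know $\bm\beta_0$, $\lambda_0$ and the law of $(W,C)$.
\end{theorem}

See Appendix~\ref{ap:opt} for the proof. A smooth effect with zero normal derivative belongs to $C^3_\nn$, so linear elements give the exponent $3/8$. With Argyris elements, case (b) gives $3/7$ with no boundary condition. Case (c) shows that $1/4$ is the correct exponent when only an $H^2$ bound is known.

We turn to the regression coefficients. Let $\bm g^*$ and $\bm e^*$ minimize $\E[\delta\|\bm X-\bm g(\bm P)-\bm e(Y)\|^2]$, with $\int_\Omega\bm g^*=\bm 0$, and put
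\[
\mathcal I=\E\big[\delta\{\bm X-\bm g^*(\bm P)-\bm e^*(Y)\}^{\otimes2}\big].
\]
This is the semiparametric information for $\bm\beta_0$ \citep{sasieni,huang}. We say that a function has \emph{regularity} $t\in(0,2]$ if it lies in $C^t$ and, when $t>3/2$, has zero normal derivative. Every function in $L^2(\Omega)$ has regularity $0$.

\begin{theorem}[Efficiency]\label{th:eff}
Let Assumptions~\ref{as:model}--\ref{as:mesh} and (a) hold for a fixed law with finite follow-up. Let the components of $\bm g^*$ have regularity $t\in[0,2]$. If
\[
\varepsilon_n^2=o(n^{-1/2})\qquad\text{and}\qquad\min\big\{a_n,\ \rho^{\min(s,2)+t}\big\}=o(n^{-1/2}),
\]
then $\hat{\bm\beta}$ is asymptotically linear with the efficient influence function, and
\[
\sqrt n(\hat{\bm\beta}-\bm\beta_0)\Rightarrow\mathcal N(0,\mathcal I^{-1}).
\]
The $\bm\beta$-block of $\hat A^{-1}$ converges in probability to $\mathcal I^{-1}$.
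\end{theorem}

See Appendix~\ref{ap:eff} for the proof. For $s=t=2$, the conditions hold whenever $n^{-1}\log^2n\ll\lambda\ll n^{-1/2}$ and $\eta\le\lambda^{1/4}$. This covers the orders $\lambda\asymp n^{-0.55}$ and $\eta^2\asymp n^{-0.45}$ used in the simulations of \citep{tf}. For $1<s\le2$ and $t>1$, they hold under the tuning of Theorem~\ref{th:opt}(i), so one fit is both efficient and minimax. For $s>2$, they can be met with $t=0$, that is, with no smoothness of $\bm g^*$.

\begin{theorem}[Simultaneous Bands]\label{th:band}
Let Assumptions~\ref{as:model}--\ref{as:mesh} and one of (a)--(c) hold, with finite follow-up. If $n\rho^2/\log^7n\to\infty$ and $a_n\log n=o(r_n)$, then for every $\alpha\in(0,1)$
\[
\PP\big\{|\hat h(\bm p)-h_0(\bm p)|\le\hat z_\alpha\hat\sigma(\bm p)/\sqrt n\ \text{ for all }\bm p\in\Omega\big\}\to1-\alpha,
\]
uniformly over the laws that satisfy these conditions with the same $M$. The maximal width of the band \eqref{eq:band} is $O_P(r_n)$.
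\end{theorem}

See Appendix~\ref{ap:band} for the proof. The second condition asks for slight undersmoothing. It holds if $\rho_*$ is replaced by $(n\log^2n)^{-1/(2s+2)}$ in Theorem~\ref{th:opt}(i). The width is then within a logarithmic factor of the minimax rate.

\section{Conclusions}\label{sec:concl}

The finite element partial likelihood estimator recovers a spatial effect at the best possible uniform rate on every Lipschitz domain. Its stochastic error is governed by the larger of the mesh size and $\lambda^{1/4}$, so the mesh can be as fine as the geometry requires. The Hessians of the fitted criterion give valid standard errors for the regression coefficients and a band for the whole map.

Some limitations remain. Theorems~\ref{th:eff} and~\ref{th:band} are proved only for finite follow-up. The threshold $C_0$ depends on the constants of the model; taking $C_0=\log\log n$ removes this dependence and multiplies the rate by the same factor. The band uses a deterministic, undersmoothed penalty and is not adaptive. We have not studied finite-sample performance.

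\appendix
\section*{Appendix}

Section~\ref{ap:not} fixes notation. Sections~\ref{ap:rate}--\ref{ap:band} derive the four theorems from the lemmas of Section~\ref{ap:lem}, whose proofs do not use the theorems.

\section{Notation}\label{ap:not}

\paragraph{Predictors.}
We identify a parameter with its linear predictor $g(\bm x,\bm p)=\bm x^\top\bm\beta_g+h_g(\bm p)$, and write $f_0$ and $\hat f$ for $\theta_0$ and $\hat\theta$. The norm $\|g\|_\infty$ is taken over $\|\bm x\|\le M$ and $\bm p\in\Omega$. A bar over a function on $\Omega$ denotes its average. Let $\V=\{g:h_g\in V\}$ and $\V_0=\{g\in\V:\bar h_g=0\}$. Put $L=-\sqrt\lambda\,\Delta_\eta$ and $Lg=Lh_g$, so that
\[
(Lv,y)=\sqrt\lambda\,(\nabla v,\nabla y)\quad(v,y\in V),\qquad\sqrt\lambda\le\rho^2 .
\]

\paragraph{Information.}
Define $S(g,t)=\E[I(Y\ge t)e^{f_0(W)}g(W)]$, $E_tg=S(g,t)/S(1,t)$ and $F(t)=\PP(Y\le t,\delta=1)$. Since $dF=S(1,t)\,d\Lambda_0$, the operator $E_t$ is expectation given $Y=t$ and $\delta=1$. Let $\Cov_t$ be the corresponding covariance, and set
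\begin{equation}\label{eq:H}
H(f,g)=\int\Cov_t(f,g)\,dF=\E[\delta fg]-\int E_tf\,E_tg\,dF .
\end{equation}
Then $|H(f,g)|\le2\|f\|_\infty\E|g|$ and $H(g,g)=\min_e\E[\delta\{g(W)-e(Y)\}^2]$. Moreover,
\begin{equation}\label{eq:coer}
H(g,g)\asymp\|\bm\beta_g\|^2+\|h_g\|_2^2\qquad\text{if } h_g\in L^2(\Omega),\ \bar h_g=0 .
\end{equation}
The upper bound is clear. For $t\le\tau$, the law defining $E_t$ has a density bounded below with respect to the law of $W$, and $F(\tau)\gtrsim1$. Hence $H(g,g)\gtrsim\Var g(W)\gtrsim\|\bm\beta_g\|^2$ by Assumption~\ref{as:model}(v). Also $\|h_g\|_2^2\lesssim\Var h_g(\bm P)\lesssim\Var g(W)+\|\bm\beta_g\|^2$, which gives the lower bound.

Define $w$ by $\E[\delta v(\bm P)]=(w,v)$. Assumption~\ref{as:model} gives $w\asymp1$. The penalized information and its local part are
\[
A(f,g)=H(f,g)+(Lf,Lg),\qquad A_0(v,y)=(wv,y)+(Lv,Ly).
\]
By \eqref{eq:coer}, $f\mapsto A(f,\cdot)$ is a bijection from $\V_0$ onto the linear functionals on $\V$ that vanish on constants. We denote its inverse by $A^{-1}$. For any predictor $f$ put $\mathcal Kf=A^{-1}H(f,\cdot)$, and let $f^*=\mathcal Kf_0$, with components $(\bm\beta^*,h^*)$.

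\paragraph{Late events.}
For each $\epsilon>0$ there are $t_\epsilon$ and $c_\epsilon>0$, not depending on $\theta_0$, such that
\begin{equation}\label{eq:tail}
S(1,t_\epsilon)\ge c_\epsilon,\qquad\PP(\delta=1,\,Y>t_\epsilon\mid W)\le\epsilon .
\end{equation}
Indeed, let $t_+\le\infty$ be the essential supremum of $C$. Then $\PP(\delta=1,Y>t\mid W)\lesssim\int_t^{t_+}e^{-c\Lambda_0}d\Lambda_0$ for some $c>0$. This tends to zero as $t\uparrow t_+$, while $S(1,t)$ is bounded below for each $t<t_+$. Under finite follow-up, \eqref{eq:tail} holds with $\epsilon=0$ and $t_0=\tau$.

\paragraph{Empirical quantities.}
Let $S_n$, $E_{n,t}$ and $F_n$ be the empirical versions of $S$, $E_t$ and $F$. The negative Hessian of the unpenalized criterion at $f$ is denoted by $H_{n,f}$. It is the integral against $F_n$ of the covariance in the risk set under weights $e^f$. Put $H_n=H_{n,f_0}$.

Let $\mathsf M_i(t)=\delta_iI(Y_i\le t)-e^{f_0(W_i)}\Lambda_0(t\wedge Y_i)$ be the counting process martingales \citep{ag}. The score at $f_0$ and its independent-sum version are
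\begin{align*}
U_n(g)&=\frac1n\sum_i\delta_i\{g(W_i)-E_{n,Y_i}g\}=\frac1n\sum_i\int\{g(W_i)-E_{n,t}g\}\,d\mathsf M_i(t),\\
\tilde U_n(g)&=\frac1n\sum_i\int\{g(W_i)-E_tg\}\,d\mathsf M_i(t).
\end{align*}
The summands of $\tilde U_n$ are independent and centered, with covariance form $H$.

\paragraph{Local norms.}
Let $\phi_{\bm p}=\exp(\gamma\|\cdot-\bm p\|/\rho)$, where $\gamma\in(0,1]$ is the constant of Lemma~\ref{le:infsup}. A square grid of side $\rho$ divides $\Omega$ into nonempty cells $Q$, whose number is of order $\rho^{-2}$. Choose $\bm p_Q\in Q$ and write $\phi_Q=\phi_{\bm p_Q}$. On $\V$ define the Hilbert norms
\[
\|g\|_Q^2=\|\bm\beta_g\|^2+\rho^{-2}\int_\Omega\phi_Q^{-2}\{h_g^2+(Lg)^2\},
\]
and put
\[
N_\infty(g)=\max_Q\|g\|_Q,\qquad N_1(g)=\rho^2\sum_Q\|g\|_Q .
\]
We have $N_\infty(1)\lesssim1$ and $\sum_Q\phi_Q^{-1}\lesssim1$ pointwise. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:norms}
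\|\bm\beta_g\|+\|h_g\|_1\lesssim N_1(g)\lesssim\|\bm\beta_g\|+\|h_g\|_2+\|Lg\|_2\lesssim N_\infty(g)\le\rho^{-2}N_1(g).
\end{equation}
Lemma~\ref{le:green} shows that $\|g\|_\infty\lesssim d(g,0)\lesssim N_\infty(g)$.

\section{Proof of Theorem~\ref{th:rate}}\label{ap:rate}

\begin{proof}
The map $\mathcal K$ fixes $\bm x^\top\bm\beta_0$, so Lemma~\ref{le:bias} gives $d(f^*,f_0)\lesssim a_n$. We work on the event of Lemma~\ref{le:conc}, with $e_0=f^*-f_0$ and with $\epsilon$ chosen below.

Suppose $\|f-f_0\|_\infty\le1$. Passing from $f_0$ to $f$ multiplies the normalized weights in every risk set by $1+O(\|f-f_0\|_\infty)$. For bounded $e$ and $g\in\V$, Lemma~\ref{le:conc}(i) therefore gives
\begin{equation}\label{eq:tilt}
|H_n(e,g)|\lesssim\|e\|_\infty N_1(g),\qquad|(H_{n,f}-H_n)(e,g)|\lesssim\|f-f_0\|_\infty\|e\|_\infty N_1(g).
\end{equation}

Let $\Psi(f)$ be the derivative of \eqref{eq:crit} at $f\in\V_0$. It is a functional on $\V$ that vanishes on constants. With $\tilde H_{n,f}=\int_0^1H_{n,f_0+u(f-f_0)}\,du$, we have
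\[
\Psi(f)[g]=U_n(g)-\tilde H_{n,f}(f-f_0,g)-(Lf,Lg).
\]
Define $\mathcal T(f)=f+A^{-1}\Psi(f)$. Since $A(f^*,\cdot)=H(f_0,\cdot)$,
\begin{equation}\label{eq:fix}
A(\mathcal T(f)-f^*,g)=U_n(g)+(H-\tilde H_{n,f})(f-f_0,g).
\end{equation}

The derivative of $\mathcal T$ at $f$ is $e\mapsto A^{-1}(H-H_{n,f})(e,\cdot)$. Consider the ball $N_\infty(f-f^*)\le R$. By Lemma~\ref{le:stab}, Lemma~\ref{le:conc}(iii) and \eqref{eq:tilt}, the $N_\infty$-operator norm of the derivative on this ball is at most a constant times $\epsilon+C_\epsilon r_n+R+a_n$. Fix $\epsilon$ and $R$, and then $c_1$, so small that this norm is at most $1/2$. Under finite follow-up take $\epsilon=0$.

By \eqref{eq:fix}, \eqref{eq:tilt} and Lemmas~\ref{le:stab} and~\ref{le:conc}(ii), $N_\infty(\mathcal T(f^*)-f^*)\lesssim r_n+a_n$. This is at most $R/2$ if $c_1$ is small. Hence $\mathcal T$ is a contraction of the ball, and its fixed point $\hat f$ satisfies
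\begin{equation}\label{eq:Nrate}
N_\infty(\hat f-f^*)\lesssim\varepsilon_n .
\end{equation}
The point $\hat f$ is stationary for the concave function \eqref{eq:crit}. The negative Hessian there is $\hat A=A\{\mathrm{Id}-\mathcal T'(\hat f)\}$, which is invertible. So $\hat f$ is the unique global maximizer, and $d(\hat f,f_0)\lesssim N_\infty(\hat f-f^*)+a_n\lesssim\varepsilon_n$.
\end{proof}

We record two consequences for finite follow-up. On the same event, for all $f,g\in\V$,
\begin{align}
|(\hat H-H)(f,g)|&\lesssim\varepsilon_nN_\infty(f)N_1(g),\label{eq:Hhat}\\
|A(\hat f-f^*,g)-U_n(g)|&\lesssim\varepsilon_n^2N_1(g).\label{eq:lin}
\end{align}
The first follows from Lemma~\ref{le:conc}(iii) and \eqref{eq:tilt}. For the second, use \eqref{eq:fix} and \eqref{eq:tilt}, and apply Lemma~\ref{le:conc}(iii) to each term of $\hat f-f_0=(\hat f-f^*)+e_0$. By \eqref{eq:Hhat}, both inequalities of Lemma~\ref{le:stab} hold for $\hat A$ when $\varepsilon_n$ is small.

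\section{Proof of Theorem~\ref{th:opt}}\label{ap:opt}

\begin{proof}
(i) In each case the stated tuning gives $r_n\asymp\rho_*^s$ and $a_n\lesssim\rho_*^s$. Apply Theorem~\ref{th:rate}.

(ii) Write $r(\rho)=\rho^{-1}\sqrt{\log n/n}$. For large $n$ there is $\rho_1\in\mathcal G$ with $\rho_*/2<\rho_1\le\rho_*$. For $\rho\in\mathcal G$ with $\rho\le\rho_1$, we have $\eta\le\rho$ and $a_n\le2r(\rho)\le2/\sqrt{\log n}$. By Theorem~\ref{th:rate} and a union bound, with probability tending to one, $d(\hat\theta_\rho,\theta_0)\le3C_1r(\rho)$ for all these $\rho$. The constant $C_1$ does not depend on $s$, by Lemma~\ref{le:bias}. If $C_0\ge6C_1$, the triangle inequality gives $\hat\rho\ge\rho_1$. Then
\[
d(\hat\theta_{\hat\rho},\theta_0)\le d(\hat\theta_{\hat\rho},\hat\theta_{\rho_1})+d(\hat\theta_{\rho_1},\theta_0)\le(C_0+3C_1)\,r(\rho_1)\le2(C_0+3C_1)\rho_*^s .
\]

(iii) Let $\varphi$ be smooth and compactly supported in the open unit disc, with $\int\varphi=0$ and $\|\varphi\|_\infty=1$. Place $J\asymp\rho_*^{-2}$ disjoint discs of radius $\rho_*$ in $\Omega$, with centers $\bm p_j$. Put $h^{(0)}=0$ and $h^{(j)}=2c\rho_*^s\varphi\{(\cdot-\bm p_j)/\rho_*\}$. These functions vanish near $\partial\Omega$, and for small $c$ they belong to the class. In case (c) this holds because $\|h^{(j)}\|_{H^2}\lesssim c$. Their mutual supremum distances equal $2c\rho_*^s$.

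Given $W$, the time $T$ is a fixed function of an exponential variable with rate $e^{f_0(W)}$. Hence the Kullback--Leibler divergence of the sample under $h^{(j)}$ from the sample under $h^{(0)}$ is at most
\[
n\,\E\big[e^{-h^{(j)}(\bm P)}-1+h^{(j)}(\bm P)\big]\lesssim c^2n\rho_*^{2s+2}=c^2\log n .
\]
For small $c$ this is below $(\log J)/10$. By \citep[Theorem~2.5]{tsybakov}, under this divergence bound every estimator errs by at least half the separation, for one of the hypotheses, with probability bounded away from zero.
\end{proof}

\section{Proof of Theorem~\ref{th:eff}}\label{ap:eff}

\begin{proof}
By \eqref{eq:coer}, $g_j^*$ exists as the $H$-orthogonal projection of $x_j$ on the centered functions in $L^2(\Omega)$. The matrix $\mathcal I$ is the $H$-Gram matrix of $\bm x-\bm g^*$, and it is positive definite. Let $D_j$ be the $j$th component of $\mathcal I^{-1}\{\bm x-\bm g^*(\bm p)\}$. Then $H(D_j,g)=\beta_{g,j}$ for every predictor $g$, and $H(D_j,D_l)=(\mathcal I^{-1})_{jl}$.

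Put $D_{nj}=\mathcal KD_j$, so that $A(D_{nj},g)=\beta_{g,j}$ on $\V$. Lemma~\ref{le:stab} and \eqref{eq:norms} give $N_1(D_{nj})\lesssim N_\infty(D_{nj})\lesssim1$.

For any predictor $f$, the element $\mathcal Kf$ minimizes $H(f-g,f-g)+\|Lg\|_2^2$ over $g\in\V$. With $\omega$ as in Lemma~\ref{le:approx},
\begin{equation}\label{eq:cea}
H(f-\mathcal Kf,f-\mathcal Kf)+\|L\mathcal Kf\|_2^2\lesssim\omega(h_f)^2 .
\end{equation}
The hypotheses force $\rho\to0$, so $H(D_j-D_{nj},D_j-D_{nj})\to0$. By \eqref{eq:lin} and Lemma~\ref{le:conc}(iv),
\[
\hat\beta_j-\beta_j^*=A(\hat f-f^*,D_{nj})=\tilde U_n(D_{nj})+O_P(\varepsilon_n^2)=\tilde U_n(D_j)+o_P(n^{-1/2}).
\]

It remains to bound the bias. Since $H(f^*-f_0,D_{nj})=-(Lf^*,LD_{nj})$,
\[
\beta_j^*-\beta_{0j}=H(D_j,f^*-f_0)=H(D_j-D_{nj},f^*-f_0)-(Lf^*,LD_{nj}).
\]
By \eqref{eq:cea} and Lemma~\ref{le:approx}(ii), this is $O(\rho^{\min(s,2)+t})$. By Lemma~\ref{le:bias} it is also $O(a_n)$. Hence $\hat\beta_j-\beta_{0j}=\tilde U_n(D_j)+o_P(n^{-1/2})$. The summands of $\tilde U_n(D_j)$, $j\le b$, form the efficient influence function, and the central limit theorem gives the limit law.

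Finally, let $\hat D_{nj}\in\V_0$ solve $\hat A(\hat D_{nj},g)=\beta_{g,j}$. Its parametric part is the $j$th column of the $\bm\beta$-block of $\hat A^{-1}$. We have $\hat A(\hat D_{nj}-D_{nj},\cdot)=(H-\hat H)(D_{nj},\cdot)$, so $N_\infty(\hat D_{nj}-D_{nj})\lesssim\varepsilon_n$. The $l$th coefficient of $D_{nj}$ is $H(D_l,D_{nj})$, which tends to $(\mathcal I^{-1})_{lj}$.
\end{proof}

\section{Proof of Theorem~\ref{th:band}}\label{ap:band}

We use three results on centered random vectors in $\R^J$, $J\ge3$, whose coordinates have unit variance.
\begin{itemize}
\item[(G1)] Take $n$ independent copies of a vector whose coordinates are bounded by $B_n\ge1$. On rectangles, the law of their normalized sum differs from the Gaussian law with the same covariance by $O\{(B_n^2\log^7(Jn)/n)^{1/6}\}$ \citep[Proposition~2.1]{cck17}.
\item[(G2)] If the covariances of two Gaussian vectors differ entrywise by at most $\iota\in(0,1)$, the distribution functions of their maxima differ by $O\{\iota^{1/3}\log^{2/3}(J/\iota)\}$ \citep[Theorem~2]{cck15}.
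\item[(G3)] The maximum of a Gaussian vector falls in a given interval of length $\iota$ with probability $O(\iota\sqrt{\log J})$ \citep[Theorem~3]{cck15}.
\end{itemize}
Maxima of absolute values are covered by appending the negatives of the coordinates.

\begin{proof}
The hypotheses give $\varepsilon_n\asymp r_n=o(\log^{-3}n)$, $\rho\to0$ and, eventually, $\rho^{-2}\le n$. Bounds on random quantities refer to the event of Appendix~\ref{ap:rate}.

\emph{Step 1: variances.} Define $\Gamma_{\bm p},\hat\Gamma_{\bm p}\in\V_0$ by
\[
A(\Gamma_{\bm p},g)=\hat A(\hat\Gamma_{\bm p},g)=h_g(\bm p)-\bar h_g\qquad(g\in\V).
\]
The right side is $O\{N_\infty(g)\}$, and hence $O\{\rho^{-2}N_1(g)\}$. By Lemma~\ref{le:stab}, both functions have $N_1\lesssim1$ and $N_\infty\lesssim\rho^{-2}$. Also $A(\hat\Gamma_{\bm p}-\Gamma_{\bm p},\cdot)=(H-\hat H)(\hat\Gamma_{\bm p},\cdot)$, so $N_\infty(\hat\Gamma_{\bm p}-\Gamma_{\bm p})\lesssim r_n\rho^{-2}$. With \eqref{eq:Hhat} and the symmetry of $H$, this gives
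\begin{equation}\label{eq:cov}
\sup_{\bm p,\bm p'}|\hat H(\hat\Gamma_{\bm p},\hat\Gamma_{\bm p'})-H(\Gamma_{\bm p},\Gamma_{\bm p'})|\lesssim r_n\rho^{-2}.
\end{equation}

Put $\sigma^2(\bm p)=H(\Gamma_{\bm p},\Gamma_{\bm p})\lesssim\rho^{-2}$. For a lower bound, let $u=\{1-\|\cdot-\bm p\|/(R\rho)\}_+$. Lemma~\ref{le:bias}, in case (a) with $s=1$, gives
\[
H(u,\Gamma_{\bm p})=h_{\mathcal Ku}(\bm p)=1-\bar u+O(\rho+1/R).
\]
This is at least $1/2$ for a large constant $R$ and small $\rho$. Since $H(u,u)\lesssim R^2\rho^2$, the Cauchy--Schwarz inequality yields $\sigma\asymp\rho^{-1}$ on all of $\Omega$.

We can write $\zeta=\hat A^{-1}\ell$, where $\ell$ is, given the data, a centered Gaussian functional with covariance $\hat H$. Then $h_\zeta(\bm p)=\ell(\hat\Gamma_{\bm p})$. By \eqref{eq:cov}, $\hat\sigma/\sigma=1+O(r_n)$, and the conditional correlations of $h_\zeta$ are within $O(r_n)$ of those of $\bm p\mapsto\tilde U_n(\Gamma_{\bm p})$.

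\emph{Step 2: reduction to a finite set.} Let $\vartheta$ be the exponent of Lemma~\ref{le:green}. Take an $n^{-5/\vartheta}$-net $\Omega_n$ of $\Omega$, of polynomial size. If $\|\bm p-\bm p'\|\le n^{-5/\vartheta}$, that lemma gives
\[
|h_g(\bm p)-h_g(\bm p')|\lesssim n^{-4}N_\infty(g)\qquad(g\in\V).
\]
By Lemma~\ref{le:stab}, $N_1(\hat\Gamma_{\bm p}-\hat\Gamma_{\bm p'})\lesssim n^{-4}$. Since $\hat H(g,g)\lesssim N_\infty(g)N_1(g)\le nN_1(g)^2$, we get $|\hat\sigma(\bm p)-\hat\sigma(\bm p')|\lesssim n^{-3}$. Therefore
\begin{equation}\label{eq:net}
0\le\sup_\Omega|h_g|/\hat\sigma-\max_{\Omega_n}|h_g|/\hat\sigma\lesssim n^{-3}N_\infty(g).
\end{equation}

The form $\hat H$ has rank at most $n$. Hence $|\ell(g)|\le\chi\,\hat H(g,g)^{1/2}\lesssim\chi\sqrt n\,N_1(g)$ for all $g$, where $\chi^2$ has conditional mean at most $n$. Thus $N_\infty(\zeta)$ has conditional mean $O(n)$. By \eqref{eq:net}, $R_n^*=\sup_\Omega|h_\zeta|/\hat\sigma$ is within $1/n$ of the maximum over $\Omega_n$, with conditional probability $1-O(1/n)$.

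Now let $R_n=\sup_\Omega\sqrt n|\hat h-h_0|/\hat\sigma$. Replace $h_0$ by $h^*$, apply \eqref{eq:net} to $g=\hat f-f^*$, and replace $\hat\sigma$ by $\sigma$, using \eqref{eq:Nrate}. We have $\hat h(\bm p)-h^*(\bm p)=A(\hat f-f^*,\Gamma_{\bm p})$. So \eqref{eq:lin} and Lemma~\ref{le:conc}(iv), with a union bound over $\Omega_n$, give
\[
R_n=\max_{\bm p\in\Omega_n}\frac{\sqrt n|\tilde U_n(\Gamma_{\bm p})|}{\sigma(\bm p)}+O_P\{\sqrt n\,\rho\,(a_n+r_n^2)+1/n\}.
\]
Since $\sqrt n\rho=\sqrt{\log n}/r_n$, the remainder is $o_P(1/\sqrt{\log n})$.

\emph{Step 3: Gaussian approximation.} Consider the centered Gaussian vector indexed by $\Omega_n$ with covariances $H(\Gamma_{\bm p},\Gamma_{\bm p'})/\{\sigma(\bm p)\sigma(\bm p')\}$. Let $\Phi_n$ be the distribution function of its largest absolute coordinate. The summands of $\tilde U_n(\Gamma_{\bm p})/\sigma(\bm p)$ have unit variance and are $O(1/\rho)$. By (G1), (G3) and Step~2,
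\[
\sup_x|\PP(R_n\le x)-\Phi_n(x)|\to0 .
\]
By (G2) with $\iota\asymp r_n$, (G3) and Steps 1--2, $\sup_x|\PP(R_n^*\le x\mid\text{data})-\Phi_n(x)|\to0$ in probability. As $\Phi_n$ is continuous, $\hat z_\alpha$ lies between its quantiles of levels $1-\alpha\pm o(1)$ with probability tending to one. Hence $\PP(R_n\le\hat z_\alpha)\to1-\alpha$. Also $\hat z_\alpha=O_P(\sqrt{\log n})$, which gives the width. All bounds depend on the law only through $M$, so the convergence is uniform.
\end{proof}

\section{Lemmas}\label{ap:lem}

For a positive weight $\phi$ and $1\le\nu\le\infty$, write
\[
\|v\|_{\nu,\phi}=\|\phi v\|_\nu+\rho\|\phi\nabla v\|_\nu ,
\]
so that $\|v\|_{\nu,1}$ is the unweighted version. The conjugate exponent is $\nu'$. We use Stein's extension operator $\mathrm{Ext}$, which is bounded from $W^{j,\nu}(\Omega)$ to $W^{j,\nu}(\R^2)$ for all $j\ge0$ and all $\nu$ \citep[Chapter~VI]{stein}. Extension, scaling and the Sobolev embeddings give, for fixed $2<q<\infty$,
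\begin{equation}\label{eq:sob}
\|v\|_\infty\lesssim\rho^{-2/q}\|v\|_{q,1},\qquad\|v\|_2\lesssim\rho^{1-2/q'}\|v\|_{q',1}.
\end{equation}

\begin{lemma}\label{le:interp}
For $v=\sum c_j\psi_j$ put $\tilde v=\sum|c_j|I_{B_j}$. Then $\|\tilde v\|_\nu+\eta\|\nabla v\|_\nu\lesssim\|v\|_\nu$. The projection $\Pi u=\sum(\psi_j^*,u)\psi_j$ onto $V$ satisfies $\|\Pi u\|_{\nu,1}\lesssim\|u\|_{\nu,1}$, and
\begin{align*}
\|u-\Pi u\|_\infty+\eta\|\nabla(u-\Pi u)\|_\infty&\lesssim\eta^{\min(s,k+1)}\|u\|_{C^s}\qquad(s\ge1),\\
\|u-\Pi u\|_\infty+\|\nabla(u-\Pi u)\|_2&\lesssim\eta\|u\|_{H^2}.
\end{align*}
\end{lemma}

\begin{proof}
Let $v=\Pi u$. By Assumption~\ref{as:mesh}, $|v|+\eta\|\nabla v\|\lesssim\tilde v$, and $\tilde v(\bm p)$ is at most a constant times the average of $|\mathrm{Ext}\,u|$ over the disc of radius $2M\eta$ about $\bm p$. This gives the first claim and the $L^\nu$ bound for $\Pi$.

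The same local bound holds with any extension of $u$. As $\Pi$ fixes polynomials of degree at most $k$, we may subtract one on each disc. Subtracting the mean and using Poincar\'e's inequality gives $\|\nabla\Pi u\|_\nu\lesssim\|u\|_{W^{1,\nu}}$. Subtracting a Taylor polynomial gives the H\"older bound. Subtracting the affine approximation of the Bramble--Hilbert lemma \citep[Chapter~4]{bs} gives the $H^2$ bound.
\end{proof}

We write $A_0$ as a second order system, as in the mixed method of \citep{ciarlet}. For $Z=(v,z)$ and $Z'=(v',z')$ in $V^2$, put
\[
B(Z,Z')=(wv,v')+\sqrt\lambda(\nabla z,\nabla v')+(z,z')-\sqrt\lambda(\nabla v,\nabla z').
\]
The norm of a pair is the sum of the norms of its components.

\begin{lemma}\label{le:infsup}
There are constants $q\in(2,4]$ and $\gamma\in(0,1]$ with the following property. For $\nu\in\{q',2,q\}$, and for $\phi=1$ or $\phi=\phi_{\bm p}$,
\begin{equation}\label{eq:infsup}
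\|Z\|_{\nu,\phi}\lesssim\sup_{Z'\in V^2}\frac{B(Z,Z')}{\|Z'\|_{\nu',1/\phi}}\qquad(Z\in V^2).
\end{equation}
The $L^2$-orthogonal projection $P_V$ onto $V$ satisfies $\|\phi P_Vu\|_2\lesssim\|\phi u\|_2$.
\end{lemma}

\begin{proof}
\emph{Step 1: coercivity.} H\"older's inequality gives $|B(Z,Z')|\lesssim\|Z\|_{\nu,1}\|Z'\|_{\nu',1}$. For a constant $\kappa>0$, let $B_\kappa(Z,Z')=B(Z,(v'+\kappa z',z'-\kappa v'))$. Then
\[
B_\kappa(Z,Z)=(wv,v)+\|z\|_2^2+\kappa((w-1)v,z)+\kappa\sqrt\lambda\,(\|\nabla v\|_2^2+\|\nabla z\|_2^2).
\]
For small $\kappa$, the first two terms absorb the third. Since $\rho^2=\max(\eta^2,\sqrt\lambda)$, the inverse inequality of Lemma~\ref{le:interp} gives $B_\kappa(Z,Z)\gtrsim\|Z\|_{2,1}^2$.

\emph{Step 2: exponents near $2$.} Let $\nu\in[4/3,4]$. On $\R^2$,
\[
\|(1-\rho^2\Delta)^{1/2}u\|_\nu\asymp\|u\|_\nu+\rho\|\nabla u\|_\nu
\]
by \citep[Chapter~V, Theorem~3]{stein}, and by scaling the constants do not depend on $\rho$. Define, componentwise,
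\[
\mathcal E=(1-\rho^2\Delta)^{1/2}\mathrm{Ext},\qquad\mathcal Ru=\Pi\big[\{(1-\rho^2\Delta)^{-1/2}u\}|_\Omega\big].
\]
The map $\mathcal E$ is uniformly bounded from $(V^2,\|\cdot\|_{\nu,1})$ to $L^\nu(\R^2)^2$, the map $\mathcal R$ is uniformly bounded in the other direction, and $\mathcal R\mathcal E=\mathrm{Id}$. Define an operator $\mathcal B$ by
\[
\langle\mathcal Bu,u'\rangle=B_\kappa(\mathcal Ru,\mathcal Ru')+\langle u-\mathcal E\mathcal Ru,\ u'-\mathcal E\mathcal Ru'\rangle,
\]
where the brackets denote integration over $\R^2$. It is uniformly bounded on $L^\nu(\R^2)^2$. By Step~1,
\[
\langle\mathcal Bu,u\rangle\gtrsim\|\mathcal E\mathcal Ru\|_2^2+\|u-\mathcal E\mathcal Ru\|_2^2\gtrsim\|u\|_2^2 .
\]
So there are constants $c,c'>0$ such that $\mathrm{Id}-c\mathcal B$ has norm at most $1-c'$ on $L^2$. By the Riesz--Thorin theorem, its norm is at most $1-c'/2$ on $L^\nu$ for $\nu\in[q',q]$, where $q>2$ is a constant. For these $\nu$ we get $\|u\|_\nu\lesssim\|\mathcal Bu\|_\nu$. Take $u=\mathcal EZ$. Then $\langle\mathcal Bu,u'\rangle=B_\kappa(Z,\mathcal Ru')$ and $\|Z\|_{\nu,1}\lesssim\|u\|_\nu$, which proves \eqref{eq:infsup} for $\phi=1$.

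\emph{Step 3: weights.} Let $\phi=\phi_{\bm p}$ and define $m_\phi(\sum c_j\psi_j)=\sum\phi(\bm\xi_j)c_j\psi_j$. Its inverse is $m_{1/\phi}$. On $B_j$ we have $|\phi(\bm\xi_j)/\phi-1|\lesssim\gamma\eta/\rho$. Therefore, pointwise and uniformly in $\gamma\le1$,
\begin{equation}\label{eq:comm}
|\phi^{-1}m_\phi v-v|+\rho\|\phi^{-1}\nabla m_\phi v-\nabla v\|\lesssim\gamma\tilde v .
\end{equation}
The same holds with $1/\phi$ in place of $\phi$. Insert the factor $\phi\cdot\phi^{-1}$ in each integral defining $B$. By \eqref{eq:comm} and Lemma~\ref{le:interp},
\[
|B(m_{1/\phi}Z,m_\phi Z')-B(Z,Z')|\lesssim\gamma\|Z\|_{\nu,1}\|Z'\|_{\nu',1}.
\]
For a small constant $\gamma$, the conjugated form thus also satisfies the unweighted inequality. Applied to $m_\phi Z$, this reads
\[
\|m_\phi Z\|_{\nu,1}\lesssim\sup_{Z'}B(Z,m_\phi Z')/\|Z'\|_{\nu',1}.
\]
By \eqref{eq:comm}, $\|Z\|_{\nu,\phi}\lesssim\|m_\phi Z\|_{\nu,1}$ and $\|m_\phi Z'\|_{\nu',1/\phi}\lesssim\|Z'\|_{\nu',1}$. This proves \eqref{eq:infsup}.

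Finally, let $v=m_\phi P_Vu$. For small $\gamma$, \eqref{eq:comm} gives
\[
\|v\|_2^2\lesssim(m_{1/\phi}v,m_\phi v)=(u,m_\phi v)\lesssim\|\phi u\|_2\|v\|_2 ,
\]
and $\|\phi P_Vu\|_2\lesssim\|v\|_2$.
\end{proof}

\begin{lemma}\label{le:green}
Let $G_{\bm p}\in V$ solve $A_0(G_{\bm p},v)=v(\bm p)$ for all $v\in V$. Then
\[
\|G_{\bm p}\|_{1,1}+\|LG_{\bm p}\|_{1,1}\lesssim1,\qquad\|\phi_{\bm p}G_{\bm p}\|_2+\|\phi_{\bm p}LG_{\bm p}\|_2\lesssim\rho^{-1}.
\]
Moreover, for $g\in\V$ and $\vartheta=1-2/q$,
\[
\sup_{\bm p\in Q}|h_g(\bm p)|\lesssim\|g\|_Q,\qquad|h_g(\bm p)-h_g(\bm p')|\lesssim\rho^{-2}\|\bm p-\bm p'\|^\vartheta N_\infty(g).
\]
\end{lemma}

\begin{proof}
Put $\phi=\phi_{\bm p}$ and $Z=(G_{\bm p},LG_{\bm p})$. Then $B(Z,Z')=v'(\bm p)$. Since $\phi(\bm p)=1$ and $\rho\|\nabla\phi\|\le\phi$, applying \eqref{eq:sob} to $v'/\phi$ gives $|v'(\bm p)|\lesssim\rho^{-2/q}\|v'\|_{q,1/\phi}$. By Lemma~\ref{le:infsup}, $\|Z\|_{q',\phi}\lesssim\rho^{-2/q}$. The first bound follows from H\"older's inequality and $\|1/\phi\|_q\lesssim\rho^{2/q}$. The second follows from \eqref{eq:sob} applied to $\phi Z$.

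For $\bm p\in Q$ we have $\phi_{\bm p}\asymp\phi_Q$. The second bound and the Cauchy--Schwarz inequality give $|h_g(\bm p)|=|A_0(G_{\bm p},h_g)|\lesssim\|g\|_Q$.

Lastly, $B((h_g,0),Z')=(wh_g,v')-(Lg,z')$. By \eqref{eq:norms} and \eqref{eq:sob}, this is at most a constant times $N_\infty(g)\rho^{1-2/q'}\|Z'\|_{q',1}$. Lemma~\ref{le:infsup} gives $\|h_g\|_{W^{1,q}}\lesssim\rho^{-2}N_\infty(g)$, and Morrey's inequality completes the proof.
\end{proof}

\begin{lemma}\label{le:stab}
For $f,g\in\V_0$,
\[
N_\infty(f)\lesssim\sup_{g'\in\V}\frac{A(f,g')}{N_1(g')},\qquad N_1(g)\lesssim\sup_{f'\in\V_0}\frac{A(f',g)}{N_\infty(f')}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the local form.} We show that
\begin{equation}\label{eq:local}
N_\infty(v)\lesssim\sup_{y\in V}A_0(v,y)/N_1(y)\qquad(v\in V).
\end{equation}
Fix a cell $Q$, and put $u_1=\rho^{-2}\phi_Q^{-2}v$ and $u_2=\rho^{-2}\phi_Q^{-2}Lv$. By Lemma~\ref{le:infsup}, there is a unique $(y,z)\in V^2$ with $B((y,z),Z')=(u_1,v')-(u_2,z')$ for all $Z'$. Taking $v'=0$ gives $Ly=z+P_Vu_2$. Taking $Z'=(v,0)$ then gives
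\[
A_0(y,v)=(u_1,v)+(u_2,Lv)=\|v\|_Q^2 .
\]
Both parts of Lemma~\ref{le:infsup}, with $\nu=2$, yield
\[
\|\phi_Qy\|_2+\|\phi_QLy\|_2\lesssim\|\phi_Qu_1\|_2+\|\phi_Qu_2\|_2\lesssim\rho^{-1}\|v\|_Q .
\]
For any cell $Q'$, the triangle inequality gives $\phi_Q\phi_{Q'}\ge\phi_{Q'}(\bm p_Q)$. Hence $\|y\|_{Q'}\lesssim\rho^{-2}\|v\|_Q/\phi_{Q'}(\bm p_Q)$. Summing over $Q'$ gives $N_1(y)\lesssim\|v\|_Q$, and \eqref{eq:local} follows.

\emph{Step 2: covariates and risk sets.} Suppose $|A(f,\cdot)|\le N_1(\cdot)$ on $\V$. By \eqref{eq:norms} and \eqref{eq:coer}, $A(f,f)\le N_1(f)\lesssim A(f,f)^{1/2}$. Thus $\|\bm\beta_f\|+\E|f|\lesssim1$. For $y\in V$, \eqref{eq:H} gives
\[
A_0(h_f,y)=A(f,y)-\E[\delta\,\bm X^\top\bm\beta_f\,y(\bm P)]+\int E_tf\,E_ty\,dF .
\]
The first two terms are $O\{N_1(y)\}$. We split the integral at the time $t_\epsilon$ of \eqref{eq:tail}. Up to that time, $|E_tf|\lesssim1/c_\epsilon$, and $\int E_t|y|\,dF\le\E|y|\lesssim N_1(y)$. After it, $|E_tf|\lesssim N_\infty(f)$ by Lemma~\ref{le:green}, and
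\[
\int_{t>t_\epsilon}E_t|y|\,dF=\E[\delta I(Y>t_\epsilon)|y|]\lesssim\epsilon N_1(y).
\]
By \eqref{eq:local}, $N_\infty(f)\lesssim1+1/c_\epsilon+\epsilon N_\infty(f)$, with a constant free of $\epsilon$. A small fixed $\epsilon$ gives the first inequality.

\emph{Step 3: duality.} Choose a linear functional $\ell$ on $\V$ with $|\ell|\le N_1$ and $\ell(g)=N_1(g)$. The functional $\ell_0(g')=\ell(g'-\bar h_{g'})$ vanishes on constants, and $|\ell_0|\lesssim N_1$ by \eqref{eq:norms}. So $f'=A^{-1}\ell_0$ has $N_\infty(f')\lesssim1$ and $A(f',g)=N_1(g)$.
\end{proof}

\begin{lemma}\label{le:approx}
(i) Let $u\in C^t_\nn$ with $0<t\le2$ and $\|u\|_{C^t}\le1$. There is $v\in V$ such that
\[
\|u-v\|_\infty\lesssim\rho^t,\qquad|(Lv,y)|\lesssim\rho^t\|y\|_{1,1}\quad(y\in V).
\]
(ii) Put $\omega(u)=\inf_{v\in V}\{\|u-v\|_2+\|Lv\|_2\}$. If $u$ has regularity $t\in[0,2]$, then $\omega(u)=O(\rho^t)$. For each $u\in L^2(\Omega)$, $\omega(u)\to0$ as $\rho\to0$.
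\end{lemma}

\begin{proof}
(i) Convolve an extension of $u$ with a smooth, compactly supported radial kernel of scale $\rho$, and call the result $u_\rho$. By Taylor's formula, $\|u-u_\rho\|_\infty\lesssim\rho^t$ and $\|u_\rho\|_{C^2}\lesssim\rho^{t-2}$. For $t\le1$ we have $\|\nabla u_\rho\|_\infty\lesssim\rho^{t-1}$. For $t>1$ we have $\|\nabla(u-u_\rho)\|_\infty\lesssim\rho^{t-1}$ and $\partial_\nn u=0$. In both cases $|\partial_\nn u_\rho|\lesssim\rho^{t-1}$.

Let $v=\Pi u_\rho$. By Lemma~\ref{le:interp}, $\|v-u_\rho\|_{\infty,1}\lesssim\rho^t$. Green's formula gives
\begin{equation}\label{eq:parts}
(\nabla v,\nabla y)=(\nabla(v-u_\rho),\nabla y)-(\Delta u_\rho,y)+\int_{\partial\Omega}y\,\partial_\nn u_\rho .
\end{equation}
The trace theorem in $W^{1,1}(\Omega)$ gives $\int_{\partial\Omega}|y|\lesssim\rho^{-1}\|y\|_{1,1}$. So each term is $O(\rho^{t-2}\|y\|_{1,1})$. Multiply by $\sqrt\lambda\le\rho^2$.

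(ii) Let $t>0$ and take the same $v$. Then $|(Lv,y)|=O(\rho^t)\|y\|_{2,1}$. This follows from (i), except when $1<t\le3/2$ and no boundary condition is assumed. In that case only the last term of \eqref{eq:parts} needs a new bound. Now $\partial_\nn u_\rho$ is bounded, and the trace theorem applied to $y^2$ gives $\|y\|_{L^2(\partial\Omega)}\lesssim\rho^{-1/2}\|y\|_{2,1}$. The term therefore contributes $O(\rho^{3/2})\|y\|_{2,1}$, as required.

Let $e\in V$ solve $e+Le=Lv$. By the inverse inequality, $\|e\|_{2,1}^2\lesssim(e+Le,e)=(Lv,e)$, so $\|e\|_2=O(\rho^t)$. Since $L(v-e)=e$, the function $v-e$ shows that $\omega(u)=O(\rho^t)$. The remaining claims follow from $\omega(u)\le\|u-u_1\|_2+\omega(u_1)$ and the density of Lipschitz functions in $L^2(\Omega)$.
\end{proof}

\begin{lemma}\label{le:bias}
Let $u$ belong to the space in (a), (b) or (c), with norm at most one. Then $d(\mathcal Ku,u-\bar u)\lesssim a_n$. In case (a), the constant does not depend on $s$.
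\end{lemma}

\begin{proof}
Let $u^\circ\in V$ solve $A_0(u^\circ,y)=(wu,y)$ for $y\in V$. For $g\in\V$,
\[
A(\mathcal Ku-u^\circ,g)=H(u-u^\circ,g)-(w(u-u^\circ),h_g)=O\{\|u-u^\circ\|_\infty N_1(g)\}.
\]
The left side is unchanged if $u^\circ$ is centered. Lemma~\ref{le:stab} then gives $d(\mathcal Ku,u-\bar u)\lesssim\|u-u^\circ\|_\infty$.

For any $v\in V$,
\[
u^\circ(\bm p)-v(\bm p)=A_0(u^\circ-v,G_{\bm p})=(w(u-v),G_{\bm p})-(Lv,LG_{\bm p}).
\]
By Lemma~\ref{le:green}, it suffices to find $v$ with $\|u-v\|_\infty+\sup_{\bm p}|(Lv,LG_{\bm p})|\lesssim a_n$.

\emph{Case (a), $s\le2$.} Take $v$ from Lemma~\ref{le:approx}(i) and use $\|LG_{\bm p}\|_{1,1}\lesssim1$.

\emph{Case (a), $s>2$.} Take $v=\Pi u$. Then $\|u-v\|_{\infty,1}\lesssim\rho\eta^{\min(s-1,k)}\le a_n$. Since $\partial_\nn u=0$,
\[
(Lv,LG_{\bm p})=\sqrt\lambda\,(\nabla(v-u),\nabla LG_{\bm p})-\sqrt\lambda\,(\Delta u,LG_{\bm p}).
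\]
The first term is at most $\|u-v\|_{\infty,1}\|LG_{\bm p}\|_{1,1}\lesssim a_n$ in absolute value. For the second, apply Lemma~\ref{le:approx}(i) to $\Delta u\in C^{s-2}_\nn$ to obtain $v_1\in V$. As $L$ is symmetric,
\[
(\Delta u,LG_{\bm p})=(\Delta u-v_1,LG_{\bm p})+(Lv_1,G_{\bm p})=O(\rho^{s-2}).
\]
So the second term is $O(\rho^s)$. The Taylor estimates used here and in Lemma~\ref{le:approx}(i) are uniform in $s\le4$.

\emph{Case (b).} Take $v=\Pi u$. Then $\|u-v\|_\infty\lesssim\eta^s$ and $\|\nabla v\|_\infty\lesssim1$. Hence
\[
|(Lv,LG_{\bm p})|\lesssim\sqrt\lambda\,\|\nabla LG_{\bm p}\|_1\lesssim\sqrt\lambda/\rho\le\lambda^{1/4}.
\]

\emph{Case (c).} Take $v=\Pi u$, so that $\|u-v\|_\infty\lesssim\eta$. For $y\in V$, Lemma~\ref{le:interp} gives
\[
(\nabla v,\nabla y)=(\nabla(v-u),\nabla y)-(\Delta u,y)=O(\|y\|_2).
\]
Thus $\|Lv\|_2\lesssim\rho^2$, while $\|LG_{\bm p}\|_2\lesssim\rho^{-1}$.
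\end{proof}

\begin{lemma}\label{le:conc}
Fix $m\ge1$, a bounded nonrandom function $e_0$ of $W$, and $\epsilon$ as in \eqref{eq:tail}. Let $r_n$ be smaller than a constant that may depend on $\epsilon$. With probability at least $1-n^{-m}$, for all $f,g\in\V$:

(i) $\int E_{n,t}|g|\,dF_n\lesssim N_1(g)$;

(ii) $|U_n(g)|\lesssim r_nN_1(g)$;

(iii) $|(H_n-H)(f,g)|\lesssim(\epsilon+C_\epsilon r_n)N_\infty(f)N_1(g)$, and the same holds for $f=e_0$ with $\|e_0\|_\infty$ in place of $N_\infty(f)$.

\noindent Only $C_\epsilon$ depends on $\epsilon$. Under finite follow-up, for each fixed $g\in\V$, with probability at least $1-2n^{-m}$:

(iv) $|U_n(g)-\tilde U_n(g)|\lesssim r_n^2N_1(g)$.
\end{lemma}

\begin{proof}
We use Bernstein's inequality in a Hilbert space \citep[Section~3]{pinelis}. Consider a martingale with increments of norm at most $R$ whose conditional second moments sum to at most $\mathsf v$. Its norm is $O(\sqrt{\mathsf vx}+Rx)$, with a universal constant, outside an event of probability $2e^{-x}$. By stopping, the same is true on the event that the sum is at most $\mathsf v$.

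Below, $x$ is a large multiple of $\log n$, and each union bound is over $O(n^2)$ events. Note that $x/n\lesssim\rho^2r_n^2$ and $\sqrt{\rho^2x/n}\lesssim\rho^2r_n$.

Let $\Xi_Q(W)$ represent $g\mapsto I(\bm P\in Q)g(W)$ in the Hilbert space $(\V,\|\cdot\|_Q)$. By Lemma~\ref{le:green}, $\|\Xi_Q(W)\|_Q\lesssim I(\bm P\in Q)$, whatever the value of $K$.

(i) Order the observed failures in time. Given the past and the time $t$ of the next failure, the failing subject is drawn from the risk set with the weights that define $E_{n,t}$. If $\xi$ is Bernoulli with mean $\pi$, then $\E e^{\pi/2-\xi}\le1$ and $\E e^{\xi-2\pi}\le1$. Use the first inequality along the ordered failures and the second over the independent subjects. For a time interval $\mathcal J$, Markov's inequality gives, outside an event of probability $2e^{-x}$,
\[
n\int_{\mathcal J}E_{n,t}I_Q\,dF_n\le2\sum_i\delta_iI(Y_i\in\mathcal J,\bm P_i\in Q)+2x\le4n\,\PP(\delta=1,Y\in\mathcal J,\bm P\in Q)+4x .
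\]
Take $\mathcal J=[0,\infty)$ and $\mathcal J=(t_\epsilon,\infty)$, and use $|g|\lesssim\sum_Q\|g\|_QI_Q$. We obtain (i), and also
\begin{equation}\label{eq:emptail}
\int_{t>t_\epsilon}E_{n,t}|g|\,dF_n\lesssim(\epsilon+r_n^2)N_1(g).
\end{equation}

(ii) Along the ordered failures, $nU_n(\Xi_Q)$ is the final value of a martingale with bounded increments. Its conditional second moments sum to at most a constant times $n\int E_{n,t}I_Q\,dF_n$, which is $O(n\rho^2)$ on the event above. Hence $\|U_n(\Xi_Q)\|_Q\lesssim\rho^2r_n$ for all $Q$. Now use $U_n(g)=\sum_Q\langle U_n(\Xi_Q),g\rangle_Q$.

(iii) Apply Bernstein's inequality to the centered versions of the independent tensors $I(Y_i\ge t)e^{f_0(W_i)}\Xi_Q(W_i)^{\otimes2}$. They are bounded and have second moment $O(\rho^2)$. For fixed $t$, this gives
\begin{equation}\label{eq:Sn}
|(S_n-S)(I_Qfg,t)|\lesssim\rho^2r_n\|f\|_Q\|g\|_Q\qquad(f,g\in\V).
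\end{equation}
To make this uniform in $t$, choose $O(n)$ open or closed half-lines such that each $[t,\infty)$ lies between two of them whose difference has $Y$-probability at most $1/n$. Apply the bound to these half-lines. Each difference contains $O(x)$ observations outside an event of probability $e^{-x}$, so the additional error is $O(x/n)$. The vectors $I(Y_i\ge t)e^{f_0(W_i)}e_0(W_i)\Xi_Q(W_i)$ give \eqref{eq:Sn} for $f=e_0$, with $\|e_0\|_\infty$ in place of $\|f\|_Q$.

Normalize so that $N_1(g)=1$, and $N_\infty(f)=1$ or $\|e_0\|_\infty=1$. Sum \eqref{eq:Sn} over the cells, recalling that $1\in\V$. For each $u\in\{1,f,g,fg\}$ we get $\sup_t|(S_n-S)(u,t)|\lesssim r_n$. The function $S(u,\cdot)$ has supremum and total variation $O(\E|u|)=O(1)$. Now
\[
\Cov_t(f,g)=\frac{S(fg,t)}{S(1,t)}-\frac{S(f,t)S(g,t)}{S(1,t)^2},
\]
and $S(1,t)\ge c_\epsilon$ on $[0,t_\epsilon]$. On this interval, the empirical covariance is therefore within $C_\epsilon r_n$ of $\Cov_t(f,g)$, and the latter has supremum and total variation at most $C_\epsilon$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\|F_n-F\|_\infty\lesssim r_n$. Integrating by parts, and enlarging $C_\epsilon$, we find that $[0,t_\epsilon]$ contributes at most $C_\epsilon r_n$ to $|(H_n-H)(f,g)|$. Later times contribute $O(\epsilon+r_n^2)$, by \eqref{eq:tail} and \eqref{eq:emptail}.

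(iv) We have
\[
\tilde U_n(g)-U_n(g)=\frac1n\int_0^\tau(E_{n,t}g-E_tg)\,d\sum_i\mathsf M_i(t).
\]
The integrand is predictable. On the event used in (iii), it is bounded by a constant times $r_nN_1(g)$, and we truncate it at that level. The martingale $\sum_i\mathsf M_i$ has unit jumps and predictable variation $O(n)$. The Bernstein inequality stated above also holds for real martingales in continuous time with bounded jumps \citep{vdg}. It bounds the truncated expression by a constant times $r_nN_1(g)\sqrt{\log n/n}\le r_n^2N_1(g)$.
\end{proof}

\end{document}
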